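# THE CRITICAL DIMENSION OF THE COERCIVITY SET FOR GENERALIZED VECTOR VARIATIONAL INEQUALITIES IN QUASI-BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a convex subset of a topological vector space $X$, let $T$ be a multifunction from $K$ to a locally convex space, and let $f$ take values in a space ordered by a cone $C$. We study the problem of finding $\hat x\in K$ and $\hat y\in T(\hat x)$ with
$$f(\hat x,\hat y,z)\notin-\operatorname{int}C,\qquad\forall z\in K.$$
Kien, Wong and Yao solved it when coercivity is tested on a finite-dimensional compact set $K_1$. Keeping their other hypotheses, with the level sets closed in $X$, we determine for every quasi-Banach space exactly which bounds on the covering numbers of $K_1$ can replace finite dimensionality. If $X$ has convexity index $p<1$, then upper box dimension less than $p/(1-p)$ suffices, and there is a counterexample of dimension exactly $p/(1-p)$. In a complete metrizable space, finite dimensionality can be omitted altogether if and only if the space is locally convex.

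## 1. Introduction

All topological vector spaces below are real and Hausdorff. Fix a locally convex space $Z$ and a closed convex cone $C\ne Z$ with nonempty interior. The notation $z_1<z_2$ means $z_2-z_1\in\operatorname{int}C$. The convex hull of a set $A$ is $\operatorname{co}A$, and its closure is $\overline{\operatorname{co}}A$.

Let $K$ be a convex set in a topological vector space $X$, and let $D$ be a convex set in a locally convex space $Y$. Given $T:K\to2^D$ and $f:K\times D\times K\to Z$, the generalized vector variational inequality reads:

**(V)** Find $\hat x\in K$ and $\hat y\in T(\hat x)$ such that $f(\hat x,\hat y,z)\not<0$ for all $z\in K$.

Our counterexamples come from two scalar cases, in which $Z=\mathbb R$ and $C=\mathbb R_+$.

**(GVI)** For $Y=X^*$ and $f(x,y,z)=\langle y,z-x\rangle$, problem (V) is the usual generalized variational inequality.

**(VI)** For $f(x,y,z)=\phi(y,z)-\phi(y,x)$, it is the problem of Aussel and Luc (2005).

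When $K$ is not compact, one usually assumes that there are compact sets $K_1\subset K_2\subset K$ such that every candidate outside $K_2$ is ruled out by a test point $z\in K_1$. We call $K_1$ the *coercivity set*. It is a single point in Brézis, Nirenberg and Stampacchia (1972). It has finite-dimensional span in Ricceri (1985), and also in Theorem 3.4 of Kien, Wong and Yao (2008), which treats (V) in arbitrary topological vector spaces.

Fan (1984) only needs the test points to lie in a compact convex set. His method therefore handles every compact $K_1$ in a complete locally convex space. Without local convexity, the convex hull of a compact set may be unbounded (Mazur and Orlicz, 1948). This obstructs the proof but does not by itself refute the theorem; see Example 4.4.

We show how far the finite dimensionality in the theorem of Kien, Wong and Yao can be relaxed. Let $X$ be any quasi-Banach space, and let $(n_k)$ be a nondecreasing unbounded sequence of positive integers. Under hypotheses (i)–(vi) of Section 3, our main result, Theorem 4.6, says that the following are equivalent:

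- Problem (V) is solvable whenever $K_1$ can be covered, for each $k$, by $n_k$ balls of radius $2^{-k}$ centered in $K_1$.
- The series $\sum2^{-k}w_k$ converges whenever each $w_k$ is an average of $n_k$ vectors from the unit ball.

Consequently, the critical box dimension is $p/(1-p)$ in every space of convexity index $p<1$, and solvability fails at that dimension. In $\ell_p$ it fails even for a continuous, affine, strictly monotone operator on the whole space.

The sufficiency combines Fan's method with chaining, as in Dudley (1967). The series condition is modelled on the galbs of Turpin (1976), and the same exponent occurs in the integration theory of Turpin and Waelbroeck (1968).

The main contribution is the matching counterexample in every space, which to our knowledge is new. It requires lower semicontinuous convex functions even when $X^*=\{0\}$. If $X^*$ separates points, the counterexample has the form (GVI) with $K=X$. In general it has the form (VI) on a linear subspace $K$ that need not be closed, as the theorem of Kien, Wong and Yao allows.

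Section 2 collects the tools. Section 3 gives the existence theorem and the example in $\ell_p$. Section 4 contains the general counterexamples and the exact criteria.

## 2. Preliminaries

**Definition 2.1.** (a) An *F-space* is a complete metrizable topological vector space. We fix an F-norm $|\cdot|$ defining its topology. Thus $|x+x'|\le|x|+|x'|$, and $|tx|\le|x|$ for $t\in[-1,1]$.

(b) A *quasi-Banach space* is a nonzero complete quasi-normed space $(X,\|\cdot\|)$. It is *$r$-convex*, where $0<r\le1$, if there is a constant $\kappa$ such that all finite sums satisfy
$$\Big\|\sum x_i\Big\|\le\kappa\Big(\sum\|x_i\|^r\Big)^{1/r}.\tag{1}$$
By the Aoki–Rolewicz theorem, this holds for some $r$, and $X$ is an F-space (see Kalton, Peck and Roberts, 1984). The *convexity index* $p(X)$ is the supremum of these $r$.

(c) For a compact set $A$ in a quasi-Banach space, $N(A,\varepsilon)$ is the least number of balls $\{x:\|x-a\|\le\varepsilon\}$, $a\in A$, that cover $A$. The *upper box dimension* of $A$ is
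$$\overline{\dim}\,A=\limsup_{\varepsilon\to0}\frac{\log N(A,\varepsilon)}{\log(1/\varepsilon)}.$$

(d) A map $h:K\to Z$ is *$C$-convex* if $th(x)+(1-t)h(x')-h(tx+(1-t)x')\in C$ for all $x,x'\in K$ and $t\in[0,1]$. It is *$C$-l.s.c.* if, for each $x\in K$ and $e\in\operatorname{int}C$, we have $h(x)-e<h(x')$ for all $x'$ near $x$. It is *$C$-concave* or *$C$-u.s.c.* if $-h$ has the corresponding property.

Let $C_+^*$ be the set of nonzero continuous linear functionals that are nonnegative on $C$. Each $u^*\in C_+^*$ is positive on $\operatorname{int}C$. Hence composition with $u^*$ turns the properties in (d) into their scalar counterparts.

In a quasi-Banach space we put
$$B=\{x:\|x\|\le1\},\qquad M_n=\Big\{\frac{x_1+\dots+x_n}{n}:x_1,\dots,x_n\in B\Big\}.$$
Part (b) below is a standard fact about the index. We include its proof for completeness.

**Proposition 2.2.** *Let $X$ be a quasi-Banach space.*

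*(a) If $m,n,L$ are positive integers with $m+n\le Lm$, then every convex combination of at most $n$ points of $B$ is a sum of $L$ elements of $M_m$.*

*(b) If $p=p(X)<1$, then $\sup_{w\in M_n}\|w\|\ge n^{1/p-1}$ for every $n$.*

*Proof.* (a) A term $\lambda_ix_i$ with $\lambda_i>0$ is a sum of $\lceil m\lambda_i\rceil$ equal elements of $m^{-1}B$. This gives at most $m+n$ summands in all. Add zeros and divide the summands into $L$ groups of size $m$.

(b) Put $\alpha_n=n\sup_{w\in M_n}\|w\|$. This sequence is nondecreasing, and $\alpha_1=1$, $\alpha_n\ge n$, $\alpha_{mn}\le\alpha_m\alpha_n$. If the assertion fails, then $\alpha_m=m^{1/s}$ for some $m\ge2$ and $p<s\le1$. It follows that $\alpha_n\le(mn)^{1/s}$ for all $n$.

Fix $r\in(p,s)$ and suppose that $\sum\|x_i\|^r\le1$. For each $j\ge0$, at most $2^{(j+1)r}$ terms satisfy $2^{-j-1}<\|x_i\|\le2^{-j}$. Their sum has quasi-norm at most $2^{-j}(m2^{(j+1)r})^{1/s}$, which decreases geometrically in $j$. The Aoki–Rolewicz theorem now bounds $\|\sum x_i\|$ by a constant. Thus $X$ is $r$-convex, contrary to $r>p$. $\square$

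We shall also use the following results of Fan (1961) and Sion (1958).

**Theorem 2.3 (Ky Fan).** *Let $W$ be a nonempty subset of a topological vector space, and let $G(z)$, $z\in W$, be compact subsets of that space. If $\operatorname{co}S\subset\bigcup_{z\in S}G(z)$ for every finite $S\subset W$, then $\bigcap_{z\in W}G(z)\neq\emptyset$.*

**Theorem 2.4 (Sion).** *Let $P,Q$ be nonempty convex subsets of topological vector spaces, with $Q$ compact. Let $h:P\times Q\to\mathbb R$ be convex and l.s.c. in the first variable, and concave and u.s.c. in the second. Then $\inf_P\max_Qh=\max_Q\inf_Ph$.*

## 3. Existence of solutions in case of small coercivity sets

We consider the following hypotheses.

(i) Every $T(x)$ is nonempty, convex and weakly compact.

(ii) For some $u^*\in C_+^*$, all the sets
$$F(z)=\Big\{x\in K:\sup_{y\in T(x)}\langle u^*,f(x,y,z)\rangle\ge0\Big\},\qquad z\in K,$$
are closed in $X$.

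(iii) $f(x,y,x)=0$ whenever $y\in T(x)$.

(iv) $f(x,y,\cdot)$ is $C$-convex and $C$-l.s.c. whenever $y\in T(x)$.

(v) $f(x,\cdot,z)$ is $C$-concave and $C$-u.s.c. for all $x,z\in K$.

(vi) There are nonempty compact sets $K_1\subset K_2\subset K$ such that each $x\in K\setminus K_2$ admits a point $z\in K_1$ with $f(x,y,z)<0$ for all $y\in T(x)$.

These are the hypotheses of Theorem 3.4 of Kien, Wong and Yao (2008), without the finite dimensionality of $K_1$. We take $Y$ locally convex and understand "closed" in (ii) as closed in $X$. Remark 3.5 explains the latter convention.

**Definition 3.1.** A nonempty compact set $A\subset X$ is *admissible* if (V) has a solution for all data satisfying (i)–(vi) with $K_1=A$.

The next lemma adapts the argument of Fan (1984) to (V). Its final step is taken from Kien, Wong and Yao.

**Lemma 3.2.** *A nonempty compact set $A$ is admissible if $\overline{\operatorname{co}}A$ is compact.*

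*Proof.* Put $g=\langle u^*,f\rangle$. The superlevel sets of $g(x,\cdot,z)$ in $T(x)$ are closed and convex, hence weakly closed. So this function is weakly u.s.c., and the supremum in (ii) is attained. By (vi), the closed set $Q=\bigcap_{z\in A}F(z)$ lies in $K_2$ and is therefore compact.

Let $S\subset K$ be finite and nonempty, and put $W=\operatorname{co}(A\cup S)$. Then $\overline W$ is compact, since it lies in a continuous image of $[0,1]\times\overline{\operatorname{co}}A\times\operatorname{co}S$. If $x=\sum t_iz_i$ is a convex combination of points of $W$ and $y\in T(x)$, then
$$0=g(x,y,x)\le\sum t_i\,g(x,y,z_i).$$
Thus $x\in F(z_i)$ for some $i$. Theorem 2.3, applied to $G(z)=F(z)\cap\overline W$, shows that $Q\cap\bigcap_{z\in S}F(z)\ne\emptyset$.

By compactness of $Q$, some $\hat x$ belongs to every $F(z)$, $z\in K$. Theorem 2.4 yields $\hat y\in T(\hat x)$ with $g(\hat x,\hat y,z)\ge0$ for all $z\in K$. Hence $(\hat x,\hat y)$ solves (V). $\square$

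From now on, $(n_k)_{k\ge1}$ is a nondecreasing unbounded sequence of positive integers. For a quasi-Banach space $X$, consider the condition

**(S)** The series $\sum_{k\ge1}2^{-k}w_k$ converges for every choice of $w_k\in M_{n_k}$.

If $X$ is $r$-convex, then $\|w\|\le\kappa n^{1/r-1}$ on $M_n$. By (1), condition (S) then follows from
$$\sum_k2^{-kr}n_k^{1-r}<\infty.\tag{2}$$

**Theorem 3.3.** *Let $X$ be a quasi-Banach space and assume (S). Let $A\neq\emptyset$ be compact, with $N(A,2^{-k})\le n_k$ for all large $k$. Then $A$ is admissible. So is every nonempty compact subset of $A+A'$, where $A'$ is compact and finite-dimensional.*

*Proof.* Since $\overline{\operatorname{co}}A'$ is compact, Lemma 3.2 reduces both assertions to the compactness of $\overline{\operatorname{co}}A$.

Let $R_j$ be the set of finite sums $\sum_{k>j}2^{-k}w_k$ with $w_k\in M_{n_k}$. We have
$$\sup_{x\in R_j}\|x\|\to0\qquad(j\to\infty).\tag{3}$$
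Otherwise there would be such sums over successive disjoint intervals of indices, with quasi-norms bounded away from zero. Taking $w_k=0$ elsewhere would contradict (S).

For large $k$, choose $A_k\subset A$ with at most $n_k$ points, and $\pi_k:A\to A_k$ with $\|a-\pi_ka\|\le2^{-k}$. Given $x=\sum_{a\in A_k}\lambda_aa\in\operatorname{co}A_k$, put $x'=\sum\lambda_a\pi_{k-1}a\in\operatorname{co}A_{k-1}$. Proposition 2.2(a) gives
$$x-x'\in2^{1-k}(M_{n_k}+M_{n_k}).$$
Iterating, we obtain for large $j$ and all $k>j$
$$\operatorname{co}A_k\subset\operatorname{co}A_j+2R_j+2R_j.\tag{4}$$

Let $V$ be a closed neighborhood of zero. By (3), choose a large $j$ with $2R_j+2R_j\subset V$. Every finite convex combination $\sum\lambda_ia_i$ of points of $A$ is the limit of $\sum\lambda_i\pi_ka_i$ as $k\to\infty$. The set $\operatorname{co}A_j+V$ is closed because $\operatorname{co}A_j$ is compact. Thus (4) gives $\overline{\operatorname{co}}A\subset\operatorname{co}A_j+V$. It follows that $\overline{\operatorname{co}}A$ is totally bounded, hence compact. $\square$

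In $\ell_p$, condition (2) with $r=p$ cannot be weakened, even for monotone problems.

**Example 3.4.** *Let $0<p<1$ and $\sum2^{-kp}n_k^{1-p}=\infty$. There are a compact set $A\subset\ell_p$, with $N(A,2^{-k})\le n_k$ for all $k$, and a point $q\in\ell_2\setminus\ell_p$ with the following property. Problem (GVI) with $K=\ell_p$ and $T(x)=x-q$ satisfies (i)–(vi) for $K_1=K_2=A$, but has no solution.*

*Proof.* Choose integers $l_k\geq0$ with $n_k/2<2^{l_k}\le n_k$. Index the unit vectors of $\ell_p$ as $e_{k,\sigma}$, where $k\ge1$ and $\sigma\in\{0,1\}^{l_k}$. Define $c>0$ by $2c^p\sum_{j\ge1}2^{-jp}=1$. For $\omega\in\{0,1\}^{\mathbb N}$, put
$$z_\omega=c\sum_{k\ge1}2^{-k}e_{k,(\omega_1,\dots,\omega_{l_k})}.$$
If $\omega$ and $\omega'$ share their first $l_k$ digits, then $\|z_\omega-z_{\omega'}\|_p\le2^{-k}$. So the set $A$ of all $z_\omega$ is compact and has the required covering numbers.

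Let $\mu$ be the uniform product measure, and let $q=\int z_\omega\,d\mu(\omega)$, computed in $\ell_2$. Then $q_{k,\sigma}=c2^{-k-l_k}$, whence
$$\sum_{k,\sigma}q_{k,\sigma}^p=c^p\sum_k2^{-kp}2^{l_k(1-p)}=\infty.$$
The map $T:\ell_p\to\ell_\infty=\ell_p^*$ is continuous, affine and strictly monotone, and (i)–(v) hold. For every $x\in\ell_p$,
$$\int\langle x-q,z_\omega-x\rangle\,d\mu(\omega)=-\|x-q\|_2^2<0.$$
Hence some $z\in A$ satisfies $\langle T(x),z-x\rangle<0$. This proves (vi) and also excludes every solution. $\square$

Here $F(z)$ is the intersection of $\ell_p$ with a closed ball of $\ell_2$, so it is weakly closed. The example thus also shows that Theorem 3.5 of Kien, Wong and Yao does not extend to all spaces with a separating dual, contrary to the remark following it.

**Remark 3.5.** If the sets $F(z)$ are only closed in a nonclosed set $K$, then no unbounded sequence $(n_k)$ suffices, even in $\ell_2$. Take $K$ to be the finitely supported sequences, and put $A=\{0\}\cup\{\varepsilon_je_j:j\ge1\}$, with $\varepsilon_j>0$ tending to zero as fast as desired. The last step of Example 3.4 applies with $q=\sum2^{-j}\varepsilon_je_j$.

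## 4. Nonexistence of solutions in case of large coercivity sets

We first prove a converse to Lemma 3.2. The idea of avoiding fixed points by moving along a closed ray is due to Klee (1955). Dobrowolski and Marciszewski (1997) constructed such rays without local convexity. We need a polygonal version and give a direct proof.

**Lemma 4.1.** *Let $A$ be a subset of an F-space $X$ such that $\overline{\operatorname{co}}A$ is not compact. There are polytopes $P_1\subset P_2\subset\cdots$ with vertices in $A$, and a continuous map $\gamma:X\to\operatorname{co}A$ without fixed points, such that every point of $X$ has a neighborhood mapped into some $P_n$.*

*Proof.* Since $\operatorname{co}A$ is not totally bounded, it contains a sequence $(b_n)$ with $|b_n-b_m|>12\eta$ for all $n\ne m$ and some $\eta>0$.

We claim that, for any $q\in X$, every infinite set of indices has an infinite subset in which all segments $[b_n,b_m]$, $n\neq m$, miss the ball $O=\{x:|x-q|<\eta\}$.

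Translate so that $q=0$, and discard the index with $|b_n|\le6\eta$, if there is one. Write $n\to m$ if $|b_n+tb_m|<2\eta$ for some $t\in[0,1]$. If $[b_n,b_m]$ meets $O$, then division by the larger coefficient shows that $n\to m$ or $m\to n$.

Give a pair $n<m$ the first color if $n\to m$, the second if only $m\to n$, and the third otherwise. By Ramsey's theorem, there is an infinite subset whose pairs all have one color. Either of the first two colors would give indices with $i\to j$, $j\to k$ and $i\to k$. Then there would be vectors
$$u=b_i+sb_j,\qquad v=b_j+tb_k,\qquad w=b_i+t'b_k$$
of F-norm less than $2\eta$, with $s,t,t'\in[0,1]$. The point $b_i$ lies on the segment joining $u-sv=b_i-stb_k$ to $w$. Thus $|b_i|<6\eta$, which was excluded. The color is therefore the third, and the claim follows.

Let $(q_j)_{j\ge1}$ be dense in $W=\overline{\operatorname{co}}\{b_n:n\ge1\}$. The open sets $O_0=X\setminus W$ and $O_j=\{x:|x-q_j|<\eta\}$ cover $X$. By the claim and a diagonal argument, we may pass to a subsequence such that $[b_n,b_{n+1}]\cap O_j=\emptyset$ whenever $n\ge j$.

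Let $\Gamma:[1,\infty)\to\operatorname{co}A$ be the piecewise affine path with $\Gamma(n)=b_n$. Take a locally finite partition of unity $(\theta_j)$ subordinate to $(O_j)$, and set
$$\tau(x)=\sum_{j\ge0}(j+1)\theta_j(x),\qquad\gamma(x)=\Gamma(\tau(x)).$$
If $j$ is the least index with $\theta_j(x)>0$, then $x\in O_j$ and $\tau(x)\ge j+1$. Hence $\gamma(x)\notin O_j$, and $\gamma(x)\ne x$. Finally, choose increasing polytopes $P_n$ with vertices in $A$ and containing $b_1,\dots,b_n$. The last assertion holds because $\tau$ is locally bounded. $\square$

The next lemma supplies convex functions when there are no linear ones. The rescaling is a familiar device in the study of topological linear independence; compare Labuda and Lipecki (1982).

**Lemma 4.2.** *Let $A$ be a countable subset of an F-space $X$, with infinite-dimensional span. Then $A$ lies in a linear subspace $H\subset X$ carrying a complete Hilbert norm for which all bounded closed convex sets are compact in $X$.*

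*Proof.* Take a basis $(v_n)$ of the span of $A$. Rescale its vectors successively so that $|v_n|\le2^{-n}\min\{1,\eta_1,\dots,\eta_{n-1}\}$, where
$$\eta_m=\min\Big\{\Big|\sum_{n\le m}c_nv_n\Big|:\frac1m\le\max_{n\le m}|c_n|\le1\Big\}>0.$$
The series $Jc=\sum c_nv_n$ converges uniformly on the unit ball of $\ell_2$. It therefore defines a linear map $J:\ell_2\to X$ that is continuous on each ball with its weak topology.

If $0<\|c\|_2\le1$, then $|Jc|\ge\eta_m-2^{-m}\eta_m>0$ for large $m$. So $J$ is injective. Put $H=J\ell_2$, with the transported norm. The conclusion follows from the weak compactness of bounded closed convex sets in $\ell_2$. $\square$

**Theorem 4.3.** *Let $A$ be a nonempty compact subset of an F-space $X$. Assume that*

*(a) $X^*$ separates the points of $X$, or*

*(b) $A$ is countable.*

*Then $A$ is admissible if and only if $\overline{\operatorname{co}}A$ is compact.*

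*If $\overline{\operatorname{co}}A$ is not compact, then for any $Z$ and $C$ there is an unsolvable problem satisfying (i)–(vi) in which $K_1=K_2=A$, $K$ is a linear subspace, and $T$ is single-valued and continuous. In the scalar case it has the form (VI). Under (a) it can be taken of the form (GVI), with $K=X$.*

*Proof.* By Lemma 3.2, we may suppose that $\overline{\operatorname{co}}A$ is not compact. In particular, $A$ has infinite-dimensional span. Take $\gamma$ and $(P_n)$ from Lemma 4.1. Put $K=X$ in case (a), and let $K$ be the space $H$ of Lemma 4.2 in case (b).

For each $w\in X$, choose $n(w)$ such that $\gamma$ maps a neighborhood of $w$ into $P_{n(w)}$. We construct a convex l.s.c. function $\phi_w:X\to\mathbb R\cup\{+\infty\}$ that is finite exactly on $K$, is affine on $P_{n(w)}$, and satisfies
$$\phi_w(\gamma(w))<\phi_w(w).\tag{5}$$

In case (a), choose $\phi_w\in X^*$ satisfying (5). This is possible since $\gamma(w)\ne w$.

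In case (b), put $h=(w-\gamma(w))/\|w-\gamma(w)\|_H$ if $w\in H$, and $h=0$ otherwise. Define
$$\phi_w(z)=\langle h,z\rangle_H+2\operatorname{dist}_H(z,P_{n(w)})+c_w\qquad(z\in H),$$
and put $\phi_w=+\infty$ outside $H$. On $H$, this function is bounded below by $\|z\|_H$ minus a constant. We can therefore choose $c_w$ so that $\phi_w\ge0$. Its sublevel sets are bounded, closed and convex in $H$, hence compact in $X$. So $\phi_w$ is l.s.c. on $X$. It is affine on $P_{n(w)}$. Inequality (5) follows from the choice of $h$ if $w\in H$, and is immediate otherwise.

In both cases $\phi_w\circ\gamma$ is continuous near $w$, since an affine function on a polytope is continuous. Thus $w$ has an open neighborhood $U_w$ such that
$$\gamma(x)\in P_{n(w)}\quad\text{and}\quad\phi_w(\gamma(x))<\phi_w(x),\qquad\forall x\in U_w.\tag{6}$$
Take a locally finite partition of unity $(\beta_w)$ on $X$ subordinate to $(U_w)$, and put
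$$\Phi(x,z)=\sum_w\beta_w(x)\phi_w(z),\qquad x\in X,\ z\in K.$$

In case (a), let $D=Y=X^*$ with the weak* topology. In case (b), let $Y=\mathbb R^K$ with the product topology, and let $D$ be the convex hull of the functions $\phi_w|_K$. Fix $e\in\operatorname{int}C$ and define
$$T(x)=\Phi(x,\cdot),\qquad f(x,y,z)=\big(y(z)-y(x)\big)e.$$
The map $T$ is continuous, and (i), (iii), (iv) and (v) hold.

We check (ii), for any $u^*\in C_+^*$. Put $\Psi(x)=\sum_w\beta_w(x)\phi_w(x)$ for $x\in X$, with $0\cdot\infty=0$. In case (a), $\Psi$ is continuous. In case (b), each summand equals $\sup_m\beta_w\min\{\phi_w,m\}$. Hence $\Psi$ is l.s.c. on $X$, and it equals $+\infty$ outside $K$. In either case,
$$F(z)=\{x\in X:\Psi(x)\le\Phi(x,z)\}.$$
This set is closed in $X$, because $\Phi(\cdot,z)$ is finite and continuous.

Finally, fix $x\in K$, and let $n$ be the least index with $\gamma(x)\in P_n$. By (6), $n(w)\ge n$ whenever $\beta_w(x)>0$. So $\Phi(x,\cdot)$ is affine on $P_n$. Also by (6), $\Phi(x,\gamma(x))<\Phi(x,x)$. Some vertex $a\in A$ of $P_n$ must then satisfy $\Phi(x,a)<\Phi(x,x)$, that is,
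$$f(x,T(x),a)<0.$$
Thus (vi) holds with $K_1=K_2=A$, and no point of $K$ is a solution. $\square$

The equivalence can fail when neither (a) nor (b) holds.

**Example 4.4.** *For $0<p<1$, the space $X=L_p[0,1]$ contains an admissible compact set $A$ with $\overline{\operatorname{co}}A=X$.*

*Proof.* Use the F-norm $|x|=\|x\|_p^p$. By splitting $[0,1]$ into suitable intervals, any $q\in X$ can be written as an average of $n$ functions of F-norm $n^{p-1}|q|$. Given a dense sequence $(q_j)$, we can thus choose finite sets $A_j\ni0$ with $q_j\in\operatorname{co}A_j$ and $|a|\le2^{-j}$ on $A_j$. The set $A=\{\sum_ja_j:a_j\in A_j\}$ is compact. Every nonempty relatively open subset of $A$ contains a translate of $\bigcup_{j>m}A_j$ for some $m$, so its convex hull is dense in $X$.

Let $K\supset A$ be convex, and let $\psi:K\to\mathbb R$ be convex and l.s.c. By Baire's theorem, $\psi\le c$ on a nonempty relatively open set $O\subset A$, for some $c$. Given $x,z\in K$ and $t\in(0,1)$, choose $w_n\in\operatorname{co}O$ tending to $x+(z-x)/t$. Then
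$$\psi(z)\le\liminf_n\psi\big((1-t)x+tw_n\big)\le(1-t)\psi(x)+tc.$$
Letting $t\to0$ shows that $\psi$ is constant. Hence (iii) and (iv) force $\langle u^*,f(x,y,\cdot)\rangle\equiv0$ for $y\in T(x)$, and no unsolvable problem exists. $\square$

To treat all quasi-Banach spaces, we must therefore replace the Cantor set of Example 3.4 by a countable set, without increasing the covering numbers.

**Lemma 4.5.** *Suppose that (S) fails in a quasi-Banach space $X$. Then there is a set $A$, consisting of $0$ and a sequence tending to $0$, such that $N(A,2^{-k})\le n_k$ for all $k$ and $\overline{\operatorname{co}}A$ is not compact.*

*Proof.* In the construction we use only indices with $n_k\ge2$. Let $m_k$ be the power of two with $n_k/4<m_k\le n_k/2$. By Proposition 2.2(a), each element of $M_{n_k}$ is a sum of five elements of $M_{m_k}$. So $\sum2^{-k}w_k$ diverges for some $w_k\in M_{m_k}$. Hence there are nonempty finite sets of indices $I_j$, with $\max I_j<\min I_{j+1}$, such that the vectors
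$$b_j=\sum_{k\in I_j}2^{-k}w_k$$
have quasi-norms bounded away from zero.

We can arrange that $(b_j)$ has no convergent subsequence. Indeed, suppose that a subsequence tends to $b$, necessarily nonzero. For each $l$, the sum of $l$ sufficiently late terms of this subsequence is within distance $1$ of $lb$. Replacing the sets $I_j$ by successive unions of this kind gives $\|b_j\|\to\infty$.

Put $d_j=m_{\max I_j}$. Since $m_k\to\infty$, we may pass to a subsequence such that
$$1+\sum_{i<j}d_i\le m_{\min I_j}\qquad\text{for all }j.\tag{7}$$
By (1), there is $c>0$ such that, for every $k$, all finite sums satisfy
$$\Big\|c\sum_{l>k}2^{-l}(x_l-x_l')\Big\|\le2^{-k}\qquad(x_l,x_l'\in B).\tag{8}$$

Write $w_k=m_k^{-1}\sum_{s=0}^{m_k-1}x_{k,s}$ with $x_{k,s}\in B$. Extend $x_{k,s}$ periodically in $s$, with period $m_k$. Define
$$a_{j,s}=c\sum_{k\in I_j}2^{-k}x_{k,s},\qquad A_j=\{a_{j,s}:0\le s<d_j\},\qquad A=\{0\}\cup\bigcup_jA_j.$$
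For $k\in I_j$, the integer $m_k$ divides $d_j$. So the average of $a_{j,s}$ over $0\le s<d_j$ is $cb_j$. Therefore $\overline{\operatorname{co}}A$ is not compact.

By (8), $A_j\subset2^{-k}B$ whenever $k<\min I_j$. Thus $A$ consists of $0$ and a sequence tending to $0$, and $N(A,2^{-k})=1$ for $k<\min I_1$.

Now let $\min I_j\le k<\min I_{j+1}$. If $s\equiv s'\pmod{m_k}$, then $x_{l,s}=x_{l,s'}$ for all $l\le k$, and (8) gives $\|a_{j,s}-a_{j,s'}\|\le2^{-k}$. Hence $m_k$ balls of radius $2^{-k}$, centered in $A_j$, cover $A_j$. One ball centered at $0$ covers all $A_i$ with $i>j$. Using one ball for each remaining point, we obtain from (7)
$$N(A,2^{-k})\le m_k+1+\sum_{i<j}d_i\le2m_k\le n_k.\qquad\square$$

We can now state the main result.

**Theorem 4.6.** *Let $X$ be a quasi-Banach space, and let $(n_k)$ be a nondecreasing unbounded sequence of positive integers. The following are equivalent:*

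*(a) Condition (S) holds.*

*(b) Every nonempty compact set $A\subset X$ with $N(A,2^{-k})\le n_k$ for all large $k$ is admissible.*

*(c) Every set $A\subset X$ that consists of $0$ and a sequence tending to $0$, and satisfies $N(A,2^{-k})\le n_k$ for all $k$, is admissible.*

*Proof.* Theorem 3.3 shows that (a) implies (b), and (c) is a special case of (b). If (a) fails, then the set given by Lemma 4.5 is not admissible, by case (b) of Theorem 4.3. So (c) fails. $\square$

**Corollary 4.7.** *Let $X$ be a quasi-Banach space with index $p=p(X)$.*

*(a) Every nonempty compact set $A$ with $\overline{\dim}\,A<p/(1-p)$ is admissible. For $p=1$, the bound is read as $+\infty$.*

*(b) If $p<1$, there is a countable compact set $A$ with $\overline{\dim}\,A=p/(1-p)$ that is not admissible. It can be chosen so that $N(A,\varepsilon)=O(\varepsilon^{-p/(1-p)})$.*

*Proof.* (a) Choose $r<p$ and $d$ with $\overline{\dim}\,A<d<r/(1-r)$. Then $X$ is $r$-convex, and $n_k=\lceil2^{kd}\rceil$ satisfies (2). Apply Theorem 3.3.

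(b) Take $n_k=\lceil2^{kp/(1-p)}\rceil$. Proposition 2.2(b) gives $w_k\in M_{n_k}$ with $\|2^{-k}w_k\|\ge1/2$, so (S) fails. Theorem 4.6 yields a nonadmissible countable compact set with the stated covering bound. By (a), its dimension cannot be less than $p/(1-p)$. $\square$

These counterexamples are countable, so no bound on Hausdorff or topological dimension can replace the bound on box dimension. In classical spaces, condition (S) is explicit.

**Corollary 4.8.** *(a) For $X=\ell_p$ or $X=L_p[0,1]$, with $0<p<1$, the assertions of Theorem 4.6 hold if and only if*
$$\sum_k2^{-kp}n_k^{1-p}<\infty.$$

*(b) For the weak $L_1$ space on $[0,1]$, with quasi-norm $\|x\|=\sup_{s>0}s\operatorname{mes}\{t:|x(t)|>s\}$, they hold if and only if*
$$\sum_k2^{-k}\log n_k<\infty.$$

*Proof.* (a) Sufficiency follows from (2). For necessity, choose disjointly supported unit vectors $x_{k,i}$, $1\le i\le n_k$, and put $w_k=n_k^{-1}\sum_ix_{k,i}$. Then
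$$\Big\|\sum_{k\le m}2^{-k}w_k\Big\|^p=\sum_{k\le m}2^{-kp}n_k^{1-p}.$$

(b) The inequality of Stein and Weiss (1969) provides an absolute constant $c$ such that
$$\Big\|\sum\lambda_ix_i\Big\|\le c\sum\lambda_i\big(1+\log(1/\lambda_i)\big)$$
for finite sums with $x_i\in B$, $\lambda_i>0$ and $\sum\lambda_i\le1$. For $w_k\in M_{n_k}$, it gives
$$\Big\|\sum_{k=j}^m2^{-k}w_k\Big\|\le c\sum_{k=j}^m2^{-k}(1+k\log2+\log n_k).$$
This proves sufficiency.

For necessity, extend $x(t)=1/t$ periodically from $(0,1]$. All its translates belong to $B$. The average $w_k$ of its $n_k$ translates by multiples of $1/n_k$ is everywhere at least $\sum_{i\le n_k}1/i\ge\log n_k$. Hence $\|\sum_{k\le m}2^{-k}w_k\|\ge\sum_{k\le m}2^{-k}\log n_k$. $\square$

Finally, we identify the F-spaces in which no restriction on the coercivity set is needed.

**Corollary 4.9.** *Every nonempty compact subset of an F-space $X$ is admissible if and only if $X$ is locally convex.*

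*Proof.* In a complete locally convex space, compact sets have compact closed convex hulls, so Lemma 3.2 applies.

For the converse we use the construction of Mazur and Orlicz (1948). If $X$ is not locally convex, some neighborhood $V$ of zero contains the convex hull of no neighborhood of zero. For each $j$ there is therefore a finite set $A_j\subset\{x:|x|<1/j\}$ with $\operatorname{co}A_j\not\subset jV$. The countable compact set $\{0\}\cup\bigcup_jA_j$ has an unbounded convex hull. By Theorem 4.3, it is not admissible. $\square$
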